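# A Levenberg–Marquardt Method for KKT Systems Can Diverge on a Strongly Monotone Variational Inequality over a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facchinei, Fischer, Kanzow and Peng solve the Karush–Kuhn–Tucker (KKT) system of a variational inequality by minimizing the Fischer–Burmeister merit function over nonnegative multipliers. For strongly monotone problems with convex constraints, every accumulation point of their algorithm is a solution. We show that there may be no accumulation point. For every $\alpha<1/2$ and every choice of the algorithm's parameters, we construct a strongly monotone linear problem over a ball in $\mathbb R^3$, described by one concave $C^{2,\alpha}$ inequality, on which one run stays away from the solution while its multiplier tends to infinity. The exponent is sharp for strongly monotone problems with a compact feasible set given by a single concave inequality with a Slater point: in this class, $C^{2,1/2}$ smoothness implies convergence from every starting point. Divergence also occurs for a strongly convex program with two additional linear equations and, on unbounded feasible sets, for $C^\infty$ data.

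**Key words.** KKT conditions, variational inequalities, Levenberg–Marquardt method, line search, counterexample, Hölder continuity.

**AMS subject classification.** 90C33, 90C30, 65K05.

## 1 Introduction

Consider the variational inequality defined by a $C^1$ mapping $F:\mathbb R^n\to\mathbb R^n$ and the set
$$X:=\{x\mid h(x)=0,\ g(x)\ge0\}.$$
Throughout, $h(x)=B^Tx$ with $B\in\mathbb R^{n\times p}$, possibly $p=0$, and $g:\mathbb R^n\to\mathbb R$ is concave and $C^2$. Let $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$ be the Fischer–Burmeister function [4]. With $w=(x,y,z)$, the KKT points are the zeros of
$$\Phi(w):=\big(L(w),\,h(x),\,\varphi(g(x),z)\big),\qquad L(w):=F(x)+By-z\nabla g(x).$$

Facchinei, Fischer, Kanzow and Peng [3] pointed out that $\Psi:=\frac12\|\Phi\|^2$ can have stationary points that are not solutions, even if $F$ is strongly monotone. They therefore considered the problem
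$$\min\ \Psi(w)\quad\text{s.t.}\quad z\ge0,\tag{1}$$
which has no such points in the strongly monotone case. For (1) they proposed a Levenberg–Marquardt method with the stepsize test
$$\Psi(w+t\Delta w)\le(1-\sigma t^2)\Psi(w),\tag{2}$$
and proved that its accumulation points are stationary. Their aim was to guarantee convergence for strongly monotone problems over convex sets, so it remains to ask whether accumulation points exist.

We show that they need not exist under the assumptions of [3]. Suppose that $F$ is strongly monotone, $p=0$, $X$ is compact, and $g$ is positive somewhere. For this class we prove the following.

* For every $\alpha<1/2$ the method can diverge with $g\in C^{2,\alpha}$, even if $F$ is linear and $X$ is a ball (Theorem 4.1).
* The method converges from every starting point if $g\in C^{2,1/2}$. It also converges for every $g\in C^2$ if $F$ is a gradient, or if (2) is replaced by Armijo's rule (Theorem 5.1).

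In this class, then, the failure is caused by the square in (2). We also show that the result for gradients fails once two linear equations are added (Theorem 4.1), and that $C^\infty$ data do not prevent divergence if $X$ is unbounded (Theorem 4.2). Each example is built for given parameters of the algorithm and for one starting point, which has a large multiplier. We make no claim about generic starting points.

The usual way to obtain accumulation points is to bound the level sets; see Andreani and Martínez [1] for box constraints and Qi [7] for KKT reformulations. An unbounded level set, however, does not tell us whether the iterates escape. Wächter and Biegler [9] showed that a class of interior point methods fails on a nonconvex program, and Bolte and Pauwels [2] gave smooth convex counterexamples for several other methods.

The constructions closest to ours are those of Mascarenhas [6] and Liu, Wang, Wen, Yuan and Zhang [5]. Mascarenhas prescribes rotating iterates with vanishing stepsizes for the Gauss–Newton method and interpolates a nonconvex problem. Liu et al. prescribe a spiral for the DFP method and realize it by disjointly supported corrections of a convex function. They obtain a sharp Hölder exponent in the plane, which for that method is 1. We use the same general plan, and we separate the iterates by the same comparison of angles and radii as [5]. Here, however, the corrections change only the Hessian of the constraint at the iterates, they must also respect all rejected backtracking steps, and their effect is to drive a multiplier to infinity. We know of no earlier divergence example for the method of [3] on a strongly monotone problem with convex constraints.

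Section 2 recalls the algorithm. Section 3 shows how its search direction can be prescribed through the Hessian of $g$. The examples are constructed in Section 4, and Section 5 proves the matching convergence result.

**Notation.** Norms are Euclidean, $e_i$ is the $i$th unit vector, and $\preceq$ is the semidefinite order. The class $C^{2,\alpha}$ consists of the $C^2$ functions with locally $\alpha$-Hölder Hessian. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Iterates are written $w^k=(x^k,y^k,z_k)$.

## 2 Preliminaries

Fix $\sigma,\beta\in(0,1)$ and a continuous function $\rho:\mathbb R\to\mathbb R_+$ that vanishes exactly at zero. We write $\partial_B\Phi(w)$ for the set of limits of Jacobians of $\Phi$ at points tending to $w$.

**Algorithm 2.1** ([3, Algorithm 4.1])

(S.0) Take $w^0$ with $z_0\ge0$ and put $k:=0$.

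(S.1) Stop if $w^k$ is stationary for (1).

(S.2) With $H_k\in\partial_B\Phi(w^k)$, compute the solution $\Delta w^k$ of
$$\min\ \|\Phi(w^k)+H_k\Delta w\|^2+\rho(\Psi(w^k))\|\Delta w\|^2\quad\text{s.t.}\quad z_k+\Delta z\ge0.\tag{3}$$

(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ satisfying (2) for $w^k$ and $\Delta w^k$.

(S.4) Put $w^{k+1}:=w^k+t_k\Delta w^k$, increase $k$, and return to (S.1).

We use the following facts from [3, Proposition 2.7, Corollary 3.2, Theorems 4.2 and 5.2].

**Proposition 2.2** *The function $\Psi$ is $C^1$, with $\nabla\Psi(w^k)=H_k^T\Phi(w^k)$. Algorithm 2.1 is well defined, each $\Delta w^k$ is a descent direction, and all accumulation points are stationary for (1). If $F$ is strongly monotone, then every stationary point of (1) is a KKT point.*

Let $\varphi_1,\varphi_2$ be the partial derivatives of $\varphi$. As $z\to\infty$, uniformly for bounded $a$,
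$$\varphi(a,z)=-a+O(z^{-1}),\qquad\varphi_1=-1+O(z^{-1}),\qquad\varphi_2=-\frac{a^2}{2z^2}+O(z^{-4}).\tag{4}$$
Hence the two partial derivatives of $\psi:=\frac12\varphi^2$ are $O(1)$ and $O(z^{-2})$, respectively. The second derivatives of $\varphi$ are bounded for $z\ge1$.

If $z>0$, then $\Phi$ is continuously differentiable near $w$. Put
$$\varrho:=\rho(\Psi(w)),\qquad A:=F'(x)-z\nabla^2g(x),\qquad\varphi^+:=\varphi+\varphi_1\nabla g^T\Delta x+\varphi_2\Delta z,$$
and assume $\varrho>0$. A vector $\Delta w$ with $z+\Delta z>0$ solves (3) at $w$ if and only if, for some $\ell\in\mathbb R^n$,
$$\ell=L+A\Delta x+B\Delta y-\Delta z\,\nabla g,\tag{5}$$
$$A^T\ell+B(h+B^T\Delta x)+\varphi_1\varphi^+\nabla g+\varrho\Delta x=0,\tag{6}$$
$$B^T\ell+\varrho\Delta y=0,\tag{7}$$
$$\nabla g^T\ell=\varrho\Delta z+\varphi_2\varphi^+.\tag{8}$$
Indeed, $\ell$ is the first block of $\Phi+H\Delta w$, and (6)–(8) are the normal equations.

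## 3 Prescribing the Search Direction

In our examples $F(x)=Mx$. Let $J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. We treat two models together.

**Model I.** Here $n=3$, $p=0$, and
$$M=\operatorname{diag}(I_2-J,1),\qquad\Omega=\operatorname{diag}(J,0),\qquad\bar x=e_1.$$
All terms containing $B$, $h$ or $y$ are omitted.

**Model II.** Here $n=5$, $p=2$, $B=(e_1,e_2)$, and
$$M=\operatorname{diag}(1,1,3,3,1),\quad\Omega=\operatorname{diag}(J,J,0),\quad\bar x=\frac{e_1+e_3}{\sqrt2},\quad\bar y=\frac{(0,-1)^T}{\sqrt2}.$$

Both mappings $F$ are strongly monotone, and Model II is the problem of minimizing $\frac12x^TMx$ over $X$. If $g(0)>0$, then $w^*=0$ is the only KKT point, and $\Phi$ is $C^1$ near $w^*$ with nonsingular Jacobian.

The rotations $R_\theta:=e^{\theta\Omega}$ and $T_\theta:=e^{\theta J}$ satisfy $R_\theta M=MR_\theta$, $R_\theta B=BT_\theta$ and $R_\theta e_n=e_n$. Put
$$\bar L:=(M+I)\bar x+B\bar y,\qquad\bar h:=B^T\bar x,\qquad C_0:=\|\bar L\|^2+\|\bar h\|^2.$$
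Then $\bar L=(2,-1,0)^T$ in Model I and $\bar L=(2,-1,4,0,0)^T/\sqrt2$ in Model II. In both cases $\bar x^T\bar L\ge2$.

The value $\Psi(w)$ does not depend on $\nabla^2g(x)$, but the search direction does. We use this freedom to obtain a direction that rotates $(x,y)$ and increases $z$.

**Lemma 3.1** *Consider either model, and let $\bar\varrho>0$ and $\bar u\in\{\bar x,-e_n\}$. There are $\nu,\lambda,\varepsilon,c,C>0$ with the following property. Let $w$ with $z>0$, a vector $\Delta w$, and values $g(x)\in[-3,3]$ and $\nabla g(x)\ne0$ be given. Suppose that, for some $\theta$, each of the quantities*
$$\begin{gathered}L-R_\theta\bar L,\quad h-T_\theta\bar h,\quad\Delta x-\nu R_\theta\Omega\bar x,\quad\Delta y-\nu T_\theta J\bar y,\quad\varrho-\bar\varrho,\\ \nabla g,\quad\frac{\nabla g}{\|\nabla g\|}+R_\theta\bar u,\quad\frac{\Delta z}{\|\nabla g\|}-\lambda,\quad\frac1{z^2\|\nabla g\|}\end{gathered}\tag{9}$$
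*has norm at most $\varepsilon$. Then there is a symmetric matrix $S$ with $cI\preceq S\preceq CI$ such that $\Delta w$ solves (3) at $w$ whenever $-z\nabla^2g(x)=S$.*

**Proof.** By rotational symmetry we may take $\theta=0$. We shall have $\varepsilon<\lambda$, so $\Delta z>0$ and it suffices to satisfy (5)–(8) with $A=M+S$. Put
$$a_1:=L+M\Delta x+B\Delta y-\Delta z\nabla g,\qquad a_2:=\varrho\Delta x+B(h+B^T\Delta x)+\varphi_1\varphi^+\nabla g.$$
Equations (5) and (6) say that $SU=V$ for the $n\times2$ matrices
$$U:=(\Delta x,\ \ell),\qquad V:=(\ell-a_1,\ -M^T\ell-a_2).$$
As for multiple secant equations [8], it is enough that $G:=U^TV$ be symmetric and positive definite. In that case
$$S:=VG^{-1}V^T+I-U(U^TU)^{-1}U^T\tag{10}$$
satisfies $SU=V$. It is positive definite because it is the sum of two semidefinite matrices whose kernels, $\ker V^T$ and $\operatorname{range}U$, meet only in zero. Thus we need a vector $\ell$ satisfying (7), (8) and
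$$\ell^T(\ell-a_1)+\Delta x^T(M^T\ell+a_2)=0,\tag{11}$$
for which $G$ is positive definite.

We first treat the limiting case in which all quantities (9) vanish. With $d:=\Omega\bar x$, we then have
$$\Delta x=\nu d,\qquad a_1=\bar L+\nu(Md+BJ\bar y),\qquad a_2=B\bar h+\nu(\bar\varrho d+BB^Td).$$
By (4), equation (8) divided by $\|\nabla g\|$ becomes $-\bar u^T\ell=\bar\varrho\lambda$. Define
$$\ell_0:=\frac{\bar\varrho}6(-1,-2,1)^T\ \text{ in Model I},\qquad\ell_0:=\frac{\bar\varrho}{\sqrt2}\big(-1,0,\tfrac12,0,1\big)^T\ \text{ in Model II}.$$
Direct calculation gives
$$B^T\ell_0=-\bar\varrho J\bar y,\qquad\bar L^T\ell_0=0,\qquad\bar u^T\ell_0<0,\qquad d^TB\bar h=0.$$

Take $\ell=\nu(\ell_0+\eta e_{n-2})$, which satisfies (7). After division by $\nu$, equation (11) reads $-\eta\bar L_{n-2}+\nu\,q(\eta,\nu)=0$ for a polynomial $q$. Since $\bar L_{n-2}\neq0$, it has a solution $\eta=O(\nu)$ for small $\nu$. For this solution,
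$$G_{11}/\nu=-d^T\bar L+O(\nu),\qquad G_{12}/\nu=O(\nu),$$
where $-d^T\bar L$ equals $1$ in Model I and $1/2$ in Model II. Moreover,
$$G_{22}/\nu=\begin{cases}-\nu(\|\ell_0\|^2+\bar\varrho d^T\ell_0)+O(\nu^2)=\nu\bar\varrho^2/6+O(\nu^2)&\text{in Model I},\\ -\ell_0^TB\bar h+O(\nu)=\bar\varrho/2+O(\nu)&\text{in Model II}.\end{cases}$$
Hence, for small $\nu>0$, the matrix $G$ is positive definite and $\lambda:=-\bar u^T\ell/\bar\varrho$ is positive. This settles the limiting case.

The gradients with respect to $\ell$ of (7), the normalized equation (8), and (11) are the columns of $B$, the vector $-\bar u$, and $2\ell-\bar L-\nu BJ\bar y$. The columns of $B$ and $\bar u$ are linearly independent. If $\bar u=\bar x$, only the last gradient has a nonzero $n$th entry. If $\bar u=-e_n$ and $\nu$ is small, only the last gradient has a nonzero $(n-2)$nd entry. So all the gradients are linearly independent.

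Fix such a $\nu$. For small $\varepsilon$, the implicit function theorem gives a solution $\ell$ of the perturbed equations close to the limiting one. Then $G$ remains positive definite, and the bounds on $S$ follow from the continuity of (10). □

The next lemma lets us change the Hessian of a convex function at one point while keeping its value and gradient there.

**Lemma 3.2** *Let $P,Q$ be symmetric with $0\prec\mu_1I\preceq P\preceq\mu_2I$ and $0\prec Q\preceq KP$. For every $\delta>0$ there is a $C^\infty$ function $b$, supported in $\{\|x\|\le\delta\}$, such that*

*(a) $b(0)=0$, $\nabla b(0)=0$ and $P+\nabla^2b(0)=Q$;*

*(b) at each point, $P+\nabla^2b\succeq\frac12P$ or $P+\nabla^2b\succeq Q$;*

*(c) $\|D^ib\|_\infty\le C\mu_2^{3/2}\mu_1^{-1/2}\delta^{2-i}$ for $0\le i\le3$, where $C$ depends only on $K$ and $n$.*

**Proof.** First let $P=I$ and $\delta=1$. Choose a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. Put $\chi(x):=\chi_0(\epsilon\log\|x\|)$, with $\chi(0)=1$. The Hessian of $\frac12\chi(x)x^TQx$ is $\chi Q+O(\epsilon K)$. Fix $\epsilon=\epsilon(K)$ so that this Hessian is $\succeq-\frac12I$. Note that $\chi=1$ for $\|x\|\le r_0:=e^{-1/\epsilon}$.

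Choose a smooth nondecreasing function $\zeta$ on $[0,\infty)$ that vanishes near 0, equals $r$ for $r\ge r_0$, and has $\int_0^{r_0}\zeta=r_0^2/2$. Such a function exists because the other conditions define a convex set on which the integral takes values near $0$ and near $r_0^2$. The function $W(x):=\int_0^{\|x\|}\zeta$ is smooth and convex. It vanishes near 0 and equals $\frac12\|x\|^2$ for $\|x\|\ge r_0$. Put
$$\tilde b(x):=W(x)-\tfrac12\|x\|^2+\tfrac12\chi(x)x^TQx.$$
Then $I+\nabla^2\tilde b\succeq Q$ for $\|x\|\le r_0$, and $I+\nabla^2\tilde b\succeq\frac12I$ elsewhere. Property (a) holds, and the derivatives up to order three are bounded in terms of $K$ and $n$.

In general, construct $\tilde b$ for the matrix $P^{-1/2}QP^{-1/2}$ and take $b(x):=\mu_1\delta^2\,\tilde b\big(P^{1/2}x/(\delta\sqrt{\mu_1})\big)$. □

## 4 Divergence

Both constructions start from an explicit concave function $g_0$, with merit function $\Psi_0$, and from prescribed points $w^k$ and stepsizes $t_k$. We put
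$$\Delta w^k:=(w^{k+1}-w^k)/t_k$$
and modify $g_0$ near each $x^k$ so that $\Delta w^k$ solves (3). Since $\Delta w^k\ne0$, the point $w^k$ is then not stationary. It remains to ensure that (S.3) selects $t_k$.

### 4.1 A Compact Feasible Set

The following rough count, which is not used in the proof, explains the exponent. A step of size $t$ will increase $z$ by about $t/z$. Doubling $z$ therefore contributes about $z^2t$ to $\sum t_k^2$. The test (2) keeps this sum finite, so $t$ must be slightly smaller than $z^{-2}$. To control the direction, $\nabla^2g$ must vary by about $1/z$ over one step, which is slightly more than $t^{1/2}$.

**Theorem 4.1** *Consider Model I or II, and let $\alpha\in(0,1/2)$, $\beta$ and $\rho$ be given. There are a concave function $g\in C^{2,\alpha}$ with*
$$g(0)>0,\qquad\{x\mid g(x)\ge0\}=\{x\mid\|x\|^2\le2\},$$
*and a starting point such that, for every $\sigma\in(0,1)$, Algorithm 2.1 generates an infinite sequence with $z_k\to\infty$ and $\|x^k\|\to1$. The only KKT point is $w^*=0$.*

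**Proof.** Choose an integer $N\ge3$ with $\alpha(2N+\frac72)\le N-\frac32$, and put
$$\kappa:=2N+\tfrac32,\qquad s(x):=\|x\|^2-1,\qquad g_0(x):=\frac{1-\max\{s(x),0\}^{N+1}}{2N+2}.$$
The function $g_0$ is concave and $C^3$. Where $s>0$,
$$\nabla g_0=-s^Nx,\qquad-\nabla^2g_0=s^NI+2Ns^{N-1}xx^T.$$
On this region, with $\omega:=z\,s(x)^N$, we have
$$\Psi_0(w)=\Gamma(x,y)+(\omega-1)\,x^T\big((M+I)x+By\big)+\tfrac12(\omega-1)^2\|x\|^2+\psi(g_0(x),z),\tag{12}$$
where $\Gamma(x,y):=\frac12\|(M+I)x+By\|^2+\frac12\|B^Tx\|^2$ is convex.

Let $\bar\Psi:=\frac12\big(C_0+(2N+2)^{-2}\big)$, and take $\nu,\lambda$ from Lemma 3.1 for $\bar\varrho=\rho(\bar\Psi)$ and $\bar u=\bar x$. The initial multiplier $z_0$ will be large. In this proof, constants are independent of $z_0$ and $k$, and $o(\cdot)$ refers to $z_0\to\infty$, uniformly in all indices and trial steps.

*Step 1: the iterates.* Put $s_k:=z_k^{-1/N}$, and let $t_k$ be the largest power of $\beta$ not exceeding $s_k^\kappa$. Starting from $\theta_0=0$, define
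$$z_{k+1}:=z_k+\lambda t_k/z_k,\qquad\theta_{k+1}:=\theta_k+\nu t_k,$$
$$x^k:=r_kR_{\theta_k}\bar x+v_ke_n,\qquad y^k:=r_kT_{\theta_k}\bar y,$$
where $v_k:=(-1)^ks_k^{\kappa+1}$ and $r_k:=(1+s_k-v_k^2)^{1/2}$. Thus $s(x^k)=s_k$, and $\omega=1$ at $w^k$. The alternating coordinate $v_k$ will keep rejected trial points away from nearby iterates.

If $z_k$ were bounded, its increments would be bounded away from zero. Hence $z_k\to\infty$ and $\|x^k\|\to1$. Furthermore,
$$s_k-s_{k+1}\asymp t_ks_k^{2N+1}\asymp t_k^2s_k^{-1/2}.\tag{13}$$
We have
$$\Gamma(x^k,y^k)=\tfrac12C_0(1+s_k)+(2-\tfrac12C_0)s_k^{2\kappa+2}.\tag{14}$$
By (4), the last term of (12) at $w^k$ is a function of $s_k$ with derivative $O(s_k^{N-1})$. Consequently $\Psi_0(w^k)=\bar\Psi+o(1)$ and, for large $z_0$,
$$\Psi_0(w^k)-\Psi_0(w^{k+1})\ge c\,t_k^2s_k^{-1/2}\ge t_k^2\,\Psi_0(w^k).\tag{15}$$

Both $r_{k+1}-r_k$ and $v_{k+1}-v_k$ are $o(t_k)$. Also $\nabla g_0(x^k)=-x^k/z_k$ and $\Delta z^k=\lambda/z_k$. So all quantities (9), formed with $g_0$ and $\theta=\theta_k$, are $o(1)$. Let $S_k$ be the matrices given by Lemma 3.1.

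*Step 2: longer steps increase $\Psi_0$.* Let $\tau\in[t_k/\beta,1]$ and $w=(x,y,z):=w^k+\tau\Delta w^k$. Put $\hat s:=z^{-1/N}\le s_k$. As a function of the stepsize, $s(x)-\hat s$ vanishes at $0$ and $t_k$, and has second derivative $2\nu^2+o(1)$ on $[0,1]$. Therefore
$$s(x)-\hat s=(\nu^2+o(1))\,\tau(\tau-t_k).$$
Since $\omega=(s(x)/\hat s)^N$ and $\tau-t_k\ge(1-\beta)\tau$, we get
$$\omega-1\ge c\,\tau^2/s_k.\tag{16}$$

We now estimate the terms of (12). First, $\|x\|\ge1$ and
$$x^T\big((M+I)x+By\big)=(1+\tau^2\nu^2)\,\bar x^T\bar L+o(1)\ge1.$$
Next, the convexity of $\Gamma$, together with (13) and (14), gives
$$\Gamma(x,y)-\Gamma(x^k,y^k)\ge\frac\tau{t_k}\big(\Gamma(x^{k+1},y^{k+1})-\Gamma(x^k,y^k)\big)\ge-C\tau^2s_k^{-1/2}.$$
Finally,
$$0\le s(x)^{N+1}-\hat s^{N+1}\le C\big(s(x)^N-\hat s^N\big)=C\,\frac{\omega-1}z,\qquad0\le s_k^{N+1}-\hat s^{N+1}\le C\tau z_k^{-3}.$$
As $z_k^{-3}\le Ct_k\le C\tau$, it follows from (4) that the $\psi$-term changes by $O\big((\omega-1)/z+\tau^2\big)$. By (16), the possible losses in $\Gamma$ and $\psi$ are both $o(\omega-1)$. Hence
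$$\Psi_0(w)-\Psi_0(w^k)\ge\tfrac12(\omega-1)+\tfrac12(\omega-1)^2=\tfrac12\omega(\omega-1)>0.\tag{17}$$

*Step 3: the function $g$.* Let $D_k$ be the closed ball with center $x^k$ and radius $\delta_k:=s_k^{\kappa+2}=o(t_k)$. We claim that these balls are disjoint. Let $j<k$. If $\theta_k-\theta_j\le1$, then
$$\|x^k-x^j\|\ge c(\theta_k-\theta_j)\ge ct_j.$$
Otherwise $z_k^2\ge z_j^2+2\lambda/\nu$, and so
$$\|x^k-x^j\|\ge c(s_j-s_k)\ge cs_j^{2N+1}\ge ct_j.$$
Since $\delta_k\le\delta_j=o(t_j)$, the claim follows.

Apply Lemma 3.2 with $P=-\nabla^2g_0(x^k)$, $Q=S_k/z_k$ and $\delta=\delta_k$. We can take $\mu_1=s_k^N$, $\mu_2=Cs_k^{N-1}$, and $K$ independent of $k$ and $z_0$. After translation we obtain functions $b_k$, supported in $D_k$, with
$$\|D^ib_k\|_\infty\le Cs_k^{N-3/2}\delta_k^{2-i}\qquad(0\le i\le3).\tag{18}$$
Define $g:=g_0-\sum_kb_k$.

The supports are disjoint and $\|b_k\|_{C^2}\to0$, so the series converges in $C^2$. By (18) and the choice of $N$, the $\alpha$-Hölder seminorm of $\nabla^2b_k$ is at most $Cs_k^{N-3/2}\delta_k^{-\alpha}\le C$. At any two given points, at most two terms of the series contribute. Thus $g\in C^{2,\alpha}$.

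On $D_k$, Lemma 3.2(b) yields $-\nabla^2g\succeq(cs_k^N-C\delta_k)I\succ0$. Elsewhere $\nabla^2g=\nabla^2g_0$. Hence $g$ is concave. On the balls $D_k$, both $g$ and $g_0$ equal $(2N+2)^{-1}+o(1)$. So $g(0)>0$ and $\{g\ge0\}=\{g_0\ge0\}=\{\|x\|^2\le2\}$.

At $x^k$, the functions $g$ and $g_0$ have the same value and gradient, and $-z_k\nabla^2g(x^k)=S_k$. Therefore $\Psi(w^k)=\Psi_0(w^k)$ and $\Delta w^k$ solves (3). By (15), the stepsize $t_k$ passes the test (2).

*Step 4: longer steps increase $\Psi$.* Let $w$ be as in Step 2. If $x$ lies in none of the balls, then $\Psi(w)=\Psi_0(w)$ and (17) applies.

Suppose that $x\in D_j$. Since $v_k$ and $v_{k+1}$ have opposite signs, the last coordinate of $x$ satisfies
$$\beta^{-1}s_{k+1}^{\kappa+1}\le\frac\tau{t_k}|v_{k+1}|\le|x_n|\le(1+s_j)s_j^{\kappa+1}.$$
Because $s_{k+1}=(1+o(1))s_k$, this gives $s_j\ge(1+c)s_k$. On $D_j$ we have $s(x)=(1+o(1))s_j$. Consequently $\omega\ge1+c$, and the right-hand side of (17) is at least $c\omega^2$.

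On the other hand, (18) gives $z\|\nabla b_j\|=o(zs_j^N)=o(\omega)$ and $b_j=o(1)$. The vector $L(w)$ formed with $g_0$ is $O(\omega)$. Hence $\Psi(w)-\Psi_0(w)=o(\omega^2)$, and again $\Psi(w)>\Psi(w^k)$.

Thus (S.3) rejects every stepsize larger than $t_k$, and Algorithm 2.1 generates the sequence $\{w^k\}$. □

### 4.2 Infinitely Differentiable Data

If the primal iterates can leave every bounded set, the corrections need not accumulate, and no smoothness is lost.

**Theorem 4.2** *Consider Model I or II, and let $\sigma$, $\beta$ and $\rho$ be given. There are a function $g\in C^\infty$, with $g(0)>0$ and everywhere negative definite Hessian, and a starting point such that Algorithm 2.1 generates an infinite sequence with $z_k\to\infty$ and $\|x^k\|\to\infty$. The set $X$ is unbounded, and the only KKT point is $w^*=0$.*

**Proof.** Put $\langle x\rangle:=\sqrt{1+\|x\|^2}$, $q(x):=\exp(\langle x\rangle-2x_n)$ and $g_0:=3-q$. Then $\nabla^2g_0\prec0$, and $g_0>0$ on the ray $\mathbb R_+e_n$. Consider points of the form
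$$x=rR_\theta\bar x+\xi e_n,\qquad y=rT_\theta\bar y.\tag{19}$$
With $\omega:=zq(x)/\langle x\rangle$, the residuals for $g_0$ are
$$L=rR_\theta\big(\bar L+(\omega-1)\bar x\big)-\big(\omega(2\langle x\rangle-\xi)-\xi\big)e_n,\qquad h=rT_\theta\bar h.\tag{20}$$
For $r=1$, the condition $\omega=1$ means that $z$ equals
$$Z(\xi):=\sqrt{2+\xi^2}\,\exp\big(2\xi-\sqrt{2+\xi^2}\big).$$
The value of $\Psi_0$ is then
$$\Theta(\xi):=\tfrac12C_0+2\big(\sqrt{2+\xi^2}-\xi\big)^2+\psi\big(3-\sqrt{2+\xi^2}/Z(\xi),\,Z(\xi)\big).$$
As $\xi\to\infty$, we have $Z'/Z\to1$ and $Z''/Z\to1$. By (4), $\Theta\to\bar\Psi:=\frac12(C_0+9)$ and $\xi^3\Theta'(\xi)\to-4$.

Take $\nu,\lambda$ from Lemma 3.1 for $\bar\varrho=\rho(\bar\Psi)$ and $\bar u=-e_n$. Start from $\theta_0=0$ and a large $\xi_0$; now $o(\cdot)$ refers to $\xi_0\to\infty$. Given $\xi_k$, put $\epsilon_k:=\lambda\xi_k/Z(\xi_k)^2$, and let $t_k$ be the largest $t\in\{1,\beta,\dots\}$ with
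$$\Theta(\xi_k+t\epsilon_k)\le(1-\sigma t^2)\Theta(\xi_k).\tag{21}$$
Set $\xi_{k+1}:=\xi_k+t_k\epsilon_k$ and $\theta_{k+1}:=\theta_k+\nu t_k$. Define $w^k$ by (19) with $(r,\theta,\xi)=(1,\theta_k,\xi_k)$, and $z_k:=Z(\xi_k)$.

We have $t_k\asymp\epsilon_k\xi_k^{-3}$, so $t_k=o(1)$ and $\xi_k\to\infty$. Moreover,
$$\nabla g_0(x^k)=\frac{\xi_k}{z_k}(e_n+o(1)),\qquad\Delta z^k=(\lambda+o(1))\frac{\xi_k}{z_k}.$$
Thus the quantities (9) are $o(1)$, and Lemma 3.1 provides matrices $S_k$.

Let $\tau\in(t_k,1]$. The point $w=w^k+\tau\Delta w^k$ again has the form (19), with
$$\xi=\xi_k+\tau\epsilon_k,\qquad\eta:=r^2-1=(\nu^2+o(1))\,\tau(\tau-t_k).$$
The error formula for linear interpolation gives $z/Z(\xi)=1+O(\epsilon_k^2\eta)$. Raising $r^2$ from 1 to $1+\eta$ increases $\log(q/\langle x\rangle)$ by an amount $\asymp\eta/\xi$. Since $\epsilon_k^2=o(1/\xi)$, we obtain $\omega\ge1$. By (20) and $\bar x^T\bar L>0$,
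$$\tfrac12\|L\|^2+\tfrac12\|h\|^2\ge\tfrac12C_0(1+\eta)+2\big(\sqrt{2+\xi^2}-\xi\big)^2.$$
The $\psi$-term at $w$ differs from the one in $\Theta(\xi)$ by $o(\eta)$. Hence $\Psi_0(w)\ge\Theta(\xi_k+\tau\epsilon_k)$. By (21), backtracking on $\Psi_0$ therefore selects $t_k$.

Each bounded set contains only finitely many of the primal iterates and primal trial points. Choose pairwise disjoint closed balls $D_k$ around $x^k$, of radii $\delta_k\le1/2$, that contain none of these points except their centers. Apply Lemma 3.2 with $P=-\nabla^2g_0(x^k)$ and $Q=S_k/z_k$. By part (b) of that lemma, $g_0-b_k$ has negative definite Hessian if $\delta_k$ is small enough.

The function $g:=g_0-\sum_kb_k$ is $C^\infty$ because the sum is locally finite, and it equals $g_0$ on $\mathbb R_+e_n$. For this $g$, the vector $\Delta w^k$ solves (3), and $\Psi=\Psi_0$ at all iterates and trial points. So Algorithm 2.1 generates $\{w^k\}$. □

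## 5 Convergence Analysis

We now show that the exponent in Theorem 4.1 cannot be improved when there are no equality constraints.

**Theorem 5.1** *Let $F$ be strongly monotone and $p=0$. Suppose that $X=\{x\mid g(x)\ge0\}$ is compact and that $g$ is positive somewhere. Assume one of the following:*

*(a) $g\in C^{2,1/2}$;*

*(b) $F=\nabla f$ for some function $f$;*

*(c) the test (2) in (S.3) is replaced by $\Psi(w+t\Delta w)\le\Psi(w)+\sigma t\nabla\Psi(w)^T\Delta w$.*

*Then, from every starting point with $z_0\ge0$, Algorithm 2.1 either stops at the unique KKT point or converges to it.*

**Proof.** The variational inequality has a unique solution $x^*$. By Slater's condition it has a multiplier. This multiplier is unique because $g(x^*)=0$ implies $\nabla g(x^*)\ne0$. In view of Proposition 2.2, we may assume that the sequence is infinite. Write $\Psi_k:=\Psi(w^k)$. The main task is to show that the sequence is bounded.

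*Step 1: common estimates.* We have $\varphi(a,z)\ge-a$, so $g(x^k)$ is bounded below. As $g$ is concave and $X$ is nonempty and compact, all superlevel sets of $g$ are compact. Thus the $x^k$ lie in a compact convex set. Since $L(w^k)$ is bounded, so is $z_k\nabla g(x^k)$. With $\gamma:=\max g>0$, concavity gives
$$z_k\|\nabla g(x^k)\|\le C,\qquad0\le z_k\big(\gamma-g(x^k)\big)\le C.\tag{22}$$

Suppose that $\{z_k\}$ is unbounded. By (4), (22) and the monotonicity of $\Psi_k$, we have $\Psi_k\ge\gamma^2/2$ for all $k$. Hence $\rho(\Psi_k)\asymp1$, and comparison with $\Delta w=0$ in (3) gives $\|\Delta w^k\|\le C$. In cases (a) and (b), the test (2) also gives $\sum t_k^2<\infty$.

Consider a step with $z=z_k$ above a sufficiently large constant $\bar z$, and drop the index. The constraint in (3) is inactive, so (5)–(8) hold, and
$$\eta:=-\nabla\Psi^T\Delta w=\|H\Delta w\|^2+\varrho\|\Delta w\|^2.$$
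By (4) and (22),
$$\varphi_1\varphi^+=\gamma+O(z^{-1}),\qquad\varphi_2\varphi^+\asymp z^{-2}.\tag{23}$$
Strong monotonicity and concavity give $A+A^T\succeq cI$, and hence $\|A^{-1}\|\le C$. From (6),
$$\ell=-A^{-T}(\varrho\Delta x+\varphi_1\varphi^+\nabla g).$$
Substituting this in (8) and using $\nabla g^TA^{-T}\nabla g\ge0$, we find
$$\|\ell\|\le C(\|\Delta x\|+z^{-1}),\qquad\Delta z\le C\|\Delta x\|z^{-1}-cz^{-2}.$$
If $\Delta z>0$, it follows that $z^{-1}\le C\|\Delta x\|$. Since $\|L-\ell\|\le\|H\Delta w\|$, every such step satisfies
$$\Delta z\le C\|\Delta x\|/z\le C\eta,\qquad\|\ell\|+\|L\|\le C\sqrt\eta.\tag{24}$$

A step that starts below $\bar z$ ends below $\bar z+C$. To reach a contradiction, it therefore suffices to bound the growth of $z_k$ over consecutive steps that start above $\bar z$, for large $k$.

*Step 2: case (a).* Let $\Delta z>0$, and write
$$\Phi(w+t\Delta w)=\Phi(w)+tH\Delta w+(E_1,E_2),\qquad E_1\in\mathbb R^n.$$
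Since $t_k\to0$, Taylor's formula gives, as $k\to\infty$,
$$\|E_1\|\le\Big(o(1)+Cz\big(t\|\Delta x\|\big)^{1/2}\Big)\,t\|\Delta w\|,\qquad|E_2|\le Ct^2\|\Delta w\|^2.$$
We have $\frac12\|\Phi+tH\Delta w\|^2\le\Psi_k-\frac12t\eta$. The first block of $\Phi+tH\Delta w$ is $(1-t)L+t\ell$, which is $O(\sqrt\eta)$ by (24), and its last entry is bounded. Hence
$$\Psi_{k+1}\le\Psi_k-\tfrac12t\eta+C\sqrt\eta\,\|E_1\|+\tfrac12\|E_1\|^2+Ct^2\eta.$$

Fix a sufficiently small $\varepsilon>0$. If $z(t\|\Delta x\|)^{1/2}\le\varepsilon$ and $k$ is large, then $\Psi_k-\Psi_{k+1}\ge t\eta/4$. In this case (24) gives
$$t\Delta z\le C(\Psi_k-\Psi_{k+1}).$$
If $z(t\|\Delta x\|)^{1/2}>\varepsilon$, then $z^{-1}\le\varepsilon^{-2}zt\|\Delta x\|$, and (24) gives
$$t\Delta z\le Ct\|\Delta x\|/z\le Czt^2.$$
So, whatever the sign of $\Delta z$,
$$z_{k+1}\le(1+Ct_k^2)z_k+C(\Psi_k-\Psi_{k+1})$$
for all large $k$ with $z_k\ge\bar z$. Both $\sum t_k^2$ and $\sum(\Psi_k-\Psi_{k+1})$ are finite. Thus $\{z_k\}$ is bounded, a contradiction.

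*Step 3: case (b).* Put $\Lambda(w):=f(x)+z(2\gamma-g(x))$. Then $\nabla_x\Lambda=L$, and (22) gives $\Lambda(w^k)=\gamma z_k+O(1)$. Multiply (5) by $\Delta x^T$ and (6) by $\ell^T$, and use (8). This yields
$$\nabla\Lambda^T\Delta w=-\Delta x^TA\Delta x-\frac{\ell^TA\ell+\varphi_1\varphi_2(\varphi^+)^2}\varrho+\big(2\gamma-g-\varphi_1\varphi^++\nabla g^T\Delta x\big)\Delta z.$$
The last bracket is $O(z^{-1})$ by (22) and (23), and $|\Delta z|\le C(\|\ell\|z^{-1}+z^{-2})$ by (8). Therefore
$$\nabla\Lambda^T\Delta w\le-c\|\ell\|^2-cz^{-2}+C\|\ell\|z^{-2}+Cz^{-3}\le0$$
if $\bar z$ is large enough. The Hessian of $\Lambda$ is $O(z)$ along the step. Hence $\Lambda(w^{k+1})\le(1+Ct_k^2)\Lambda(w^k)$ whenever $z_k\ge\bar z$, and again $\{z_k\}$ is bounded.

*Step 4: case (c).* If $\Delta z>0$, Armijo's test and (24) give directly $t\Delta z\le Ct\eta\le C(\Psi_k-\Psi_{k+1})$. So $\{z_k\}$ is bounded here too.

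*Step 5: convergence.* The sequence $\{w^k\}$ is bounded in all three cases. In cases (a) and (b), its accumulation points are stationary by Proposition 2.2.

In case (c), stationarity is clear if $\Psi_k\to0$. Otherwise $\rho(\Psi_k)\ge c$, so the directions are bounded and $\nabla\Psi(w^k)^T\Delta w^k\le-c\|\Delta w^k\|^2$. Suppose that $\|\Delta w^k\|$ stayed away from zero along a subsequence. Since $\nabla\Psi$ is uniformly continuous on bounded sets, so would $t_k$, and $\Psi_k$ would tend to $-\infty$. Thus $\Delta w^k\to0$. Passing to the limit in the optimality conditions of (3) shows that all accumulation points are stationary.

By Proposition 2.2, the KKT point is the only stationary point. Hence the whole sequence converges to it. □

Model I in Theorem 4.1 shows that $1/2$ is the smallest admissible exponent in (a). Model II in the same theorem shows that (b) does not extend to linear equality constraints, and Theorem 4.2 shows that compactness cannot be dropped in (a). We have not determined which smoothness, if any, guarantees convergence on compact sets described by several constraints.
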